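\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title[Classical Models for Layer Cake Divergences]{The Cost of Classical Models for Layer Cake Divergences\\ of Three or More States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any two quantum states have a classical model: the Riemann--Stieltjes distributions of Liu, Hirche and Cheng reproduce the layer cake divergences between all of their mixtures. We ask how far this extends to $k\geq3$ states in dimension $d\geq2$. We construct states for which any classical distributions that overestimate these divergences by at most a prescribed factor must underestimate one of them by a factor of almost $N=\binom{d+k-3}{k-2}$. For three states, $N=d$. The bound applies to the Umegaki relative entropy, to every $f$-divergence with $f''(1)>0$, and to the quasi R\'enyi divergences of order $\alpha>1$. For $\alpha>1$ a single measurement attains it up to the factor $(24k^2)^\alpha$, and the optimal distortion tends to exactly $N$ as $\alpha\downarrow1$. For the relative entropy we match it up to a factor polynomial in $k$ and $d$, and for $0<\alpha<1$ no finite distortion suffices. The measurements come from a layer cake representation of the resolvent with several parameters.
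\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A quantum divergence is much easier to work with once it can be computed from probability distributions. Liu, Hirche and Cheng \cite{LHC} showed that this is possible for a whole family of divergences at once. For states $\rho\ll\sigma$, they define the \emph{layer cake} quasi R\'enyi divergence and $f$-divergence by
\begin{align}\label{eq:def}
Q_\alpha(\rho\|\sigma):=\alpha\int_0^\infty\gamma^{\alpha-1}\Tr[\sigma\{\rho>\gamma\sigma\}]\dd\gamma,
\qquad
D_f(\rho\|\sigma):=f(0)+\int_0^\infty\Tr[\sigma\{\rho>\gamma\sigma\}]\dd f(\gamma),
\end{align}
where $\{\rho>\gamma\sigma\}$ projects onto the positive part of $\rho-\gamma\sigma$. These quantities agree with the divergences of Hirche and Tomamichel \cite{HT}. By Frenkel's formula \cite{Frenkel}, the choice $f(x)=x\log x$ gives the Umegaki relative entropy $D(\rho\|\sigma)$. All of them equal the classical divergences of the \emph{Riemann--Stieltjes distributions}
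\begin{align*}
\gamma\mapsto\Tr[\rho\{\rho\leq\gamma\sigma\}],\qquad\gamma\mapsto\Tr[\sigma\{\rho\leq\gamma\sigma\}],
\end{align*}
and this is the origin of the variational formulas in \cite{LHC}. Further developments can be found in \cite{Gour,HMT}.

Replacing $\rho$ and $\sigma$ by two of their mixtures only reparametrizes the projections above. One classical pair therefore reproduces the divergences between \emph{all} mixtures of two given states. This is especially transparent in the work of Schmitt \cite{Schmitt}, who obtains the distributions from Hein\"avaara's tracial joint spectral measure \cite{Heinavaara}. Thus, as far as these divergences are concerned, every classical-quantum channel with two inputs is a classical channel. Larger alphabets and composite hypotheses involve more states, which leads to our question:
\[
\textit{How accurately can one classical model describe the mixtures of $k$ quantum states?}
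\]

It is known that an exact model need not exist. Beigi and Gohari \cite{BG} separated quantum from classical memories by means of the Holevo information, viewed as a function of the prior. Stav \cite{Stav} recently obtained such a separation with three states, and showed that each dimension is separated from the previous one even when a classical register is free. Weiner \cite{Weiner} separates classical and quantum triples by their discrimination probabilities. These results give additive gaps in bounded quantities. They leave room for a model that is correct up to a universal constant factor, which would be enough to transfer many estimates. We show that there is no such model, and we find the rate at which the factor grows.

\bigskip

For states $\rho_1,\dots,\rho_k$ and a real vector $x$, write $\rho(x):=\sum_ix_i\rho_i$. We use the same notation for other families of operators or measures.

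\begin{defn}[Classical model]
Let $\Delta$ be one of the divergences in \eqref{eq:def}, and let $c,K\geq1$. Probability measures $P_1,\dots,P_k$ on an arbitrary measurable space form a \emph{$(c,K)$-model} of $\rho_1,\dots,\rho_k$ for $\Delta$ if
\begin{align}\label{eq:model}
\frac1c\,\Delta\big(\rho(p)\|\rho(q)\big)\leq\Delta\big(P(p)\|P(q)\big)\leq K\,\Delta\big(\rho(p)\|\rho(q)\big)
\end{align}
for all probability vectors $p,q$. The \emph{distortion} of the family is the infimum of $cK$ over its models. Its supremum over all families of $k$ states on $\mathbb C^d$ is denoted by $C_\alpha(k,d)$ for $\Delta=Q_\alpha$, and by $C_D(k,d)$ for $\Delta=D$.
\end{defn}

A model may depend on the states and on $\Delta$ in any way, and it need not come from a measurement. For two states the distortion is $1$. In general, the relevant number is
\begin{align*}
N_{k,d}:=\binom{d+k-3}{k-2}.
\end{align*}
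It equals $1$ for $k=2$ and $d$ for $k=3$, and it has order $d^{k-2}$ for fixed $k$. Our main result is that, for all $k\geq3$ and $d\geq2$,
\begin{tcolorbox}[size=small,colback=white,colframe=black,boxrule=0.5pt]
\begin{align}\label{eq:main}
N_{k,d}\leq C_\alpha(k,d)\leq(24k^2)^\alpha N_{k,d}\quad\text{for }\alpha>1,
\qquad\qquad
\lim_{\alpha\downarrow1}C_\alpha(k,d)=N_{k,d}.
\end{align}
\end{tcolorbox}
\noindent
The lower bound is a bound on $c$ alone: allowing a larger constant $K$ does not help. The first upper bound is attained with $K=1$ by one measurement, which serves all mixtures and all $\alpha>1$. Consequently, for fixed $k$ and $\alpha>1$, the best one-sided classical approximation of the R\'enyi divergence $\frac1{\alpha-1}\log Q_\alpha$ has worst-case error $\frac{k-2}{\alpha-1}\log d+O(1)$.

The same lower bound holds for every $f$-divergence with $f''(1)>0$. For the relative entropy we obtain
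\begin{tcolorbox}[size=small,colback=white,colframe=black,boxrule=0.5pt]
\begin{align}\label{eq:main-D}
N_{k,d}\leq C_D(k,d)\leq162\,(k+1)^3d^4\binom{d+k}{k}.
\end{align}
\end{tcolorbox}
\noindent
So three states already rule out a dimension-free factor. Since $\binom{d+k}k\leq(d+k)^3N_{k,d}$, the two sides of \eqref{eq:main-D} differ by at most a fixed polynomial in $k$ and $d$. We do not determine the exact exponent of $d$ in this case. For $0<\alpha<1$, a short argument shows that the distortion is unbounded even for three qubit states.

Our states also resist quantum models of smaller dimension. If the $P_i$ in \eqref{eq:model} are replaced by jointly block-diagonal states with any finite number of blocks of size at most $d'<d$, the lower bound becomes $N_{k,d}/N_{k,d'}$. This is a multiplicative counterpart of the hierarchy in \cite{Stav}, with ratio $d/d'$ for three states. The examples use ill-conditioned states and very unequal weights, and we make no claim about the additive gaps in Holevo information studied there.

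\bigskip

The number $N_{k,d}$ appears in the two bounds for different reasons. In the lower bound, it counts the lines obtained by intersecting $k-1$ flags of subspaces in general position. Each line is a test of the last state against one mixture of the others. We make all of these lines almost parallel, whereas in a classical model the corresponding events must be almost disjoint. In the upper bound, we write the resolvent of every mixture of $k-1$ states as an average of finitely many fixed tests. These tests split into $N_{k,d}$ nested chains, and each chain can be measured at once.

Section~\ref{sec:prelim} collects the facts we use. Section~\ref{sec:lower} contains the examples. Section~\ref{sec:cake} establishes the representation of the resolvent, and Section~\ref{sec:renyi} uses it to complete \eqref{eq:main} and to treat block-diagonal models. The upper bound in \eqref{eq:main-D} is the subject of Section~\ref{sec:entropy}, and Section~\ref{sec:conclusions} lists what remains open.

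\begin{table}[ht]
\centering
\textbf{Summary} (worst-case distortion for $k\geq3$, $d\geq2$)\\[1ex]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Divergence & Lower bound & Upper bound & Location\\
\midrule
$Q_\alpha$, $\alpha>1$ & $N_{k,d}$ & $(24k^2)^\alpha N_{k,d}$ & Thms.~\ref{theo:lower}, \ref{theo:measurement}\\
$Q_\alpha$, limit $\alpha\downarrow1$ & $N_{k,d}$ & $N_{k,d}$ & Thm.~\ref{theo:limit}\\
$D$ & $N_{k,d}$ & $162(k+1)^3d^4\binom{d+k}k$ & Thms.~\ref{theo:lower}, \ref{theo:entropy}\\
$D_f$, $f''(1)>0$ & $N_{k,d}$ & & Thm.~\ref{theo:lower}\\
$Q_\alpha$, $0<\alpha<1$ & $\infty$ & & Prop.~\ref{prop:below}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and basic properties}\label{sec:prelim}

All Hilbert spaces are finite dimensional. A \emph{test} is an operator $0\leq T\leq\I$. For a measurement $\cM$ with effects $E_i$, we write $\cM(A):=(\Tr[AE_i])_i$. We use the formula for $Q_\alpha$ in \eqref{eq:def} for all positive semidefinite $A,B$, except that $Q_\alpha(A\|B):=\infty$ if $\alpha>1$ and $A\not\ll B$. This quantity is additive over direct sums, and
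\begin{align}\label{eq:homog}
Q_\alpha(xA\|yB)=x^\alpha y^{1-\alpha}Q_\alpha(A\|B),\qquad x,y>0.
\end{align}
For finite measures with densities $a,b$, it is $\int a^\alpha b^{1-\alpha}$, where points with $a=0$ contribute nothing.

We rely on the following known results. By \eqref{eq:homog}, the last three need no normalization.

\begin{theo}\label{theo:known}
Let $\rho\ll\sigma$ be states and let $A,B\geq0$.
\begin{enumerate}
\item[(a)] \textup{\cite[Section 6]{LHC}} The map $\gamma\mapsto\Tr[\sigma\{\rho\leq\gamma\sigma\}]$ is the distribution function of a compactly supported probability measure $\mu_{\rho,\sigma}$ on $[0,\infty)$ with mean $1$. Moreover, $Q_\alpha(\rho\|\sigma)=\int\gamma^\alpha\dd\mu_{\rho,\sigma}$, and $D_f(\rho\|\sigma)=\int f\dd\mu_{\rho,\sigma}$ for continuous convex $f$ on $[0,\infty)$ with $f(1)=0$.
\item[(b)] \textup{\cite{HT}, \cite[Theorem 3.1]{LHC}} For $\alpha>1$ and any measurement, $Q_\alpha(\cM(A)\|\cM(B))\leq Q_\alpha(A\|B)$.
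\item[(c)] \textup{\cite{BHT}} For $0<\alpha<1$, $Q_\alpha(A\|B)\leq\Tr[A^\alpha B^{1-\alpha}]$.
\item[(d)] \textup{\cite[Theorem 4.3]{LHC}} For $\alpha>1$,
\begin{align}\label{eq:trace}
Q_\alpha(A\|B)=(\alpha-1)\int_0^\infty\Tr\Big[\big((B+t\I)^{-1/2}A\,(B+t\I)^{-1/2}\big)^\alpha\Big]\dd t.
\end{align}
\end{enumerate}
\end{theo}

The trace formula \eqref{eq:trace}, conjectured in \cite{BHT}, lets us remove the mixture from the first argument and separate the first argument from the second.

\begin{lemm}\label{lemm:basic}
Let $\alpha>1$ and $A,B\geq0$. For states $\rho_1,\dots,\rho_k$ and a probability vector $p$,
\begin{align}\label{eq:first}
\sum_ip_i^\alpha Q_\alpha(\rho_i\|B)\leq Q_\alpha(\rho(p)\|B)\leq k^{\alpha-1}\sum_ip_i^\alpha Q_\alpha(\rho_i\|B),
\end{align}
and the same holds for measures. Furthermore, for $y\geq0$,
\begin{align}\label{eq:own}
Q_\alpha(A\|yA+B)=(\alpha-1)\int_0^\infty\Tr\Big[\Big(\frac{G_t}{\I+yG_t}\Big)^\alpha\Big]\dd t,
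\qquad G_t:=A^{1/2}(B+t\I)^{-1}A^{1/2}.
\end{align}
\end{lemm}
\begin{proof}
For $Y_1,\dots,Y_k\geq0$ we have $\sum_i\Tr Y_i^\alpha\leq\Tr(\sum_iY_i)^\alpha\leq k^{\alpha-1}\sum_i\Tr Y_i^\alpha$, by McCarthy's inequality \cite{McCarthy} and by convexity. Inserting this into \eqref{eq:trace} gives \eqref{eq:first}. For measures, apply the scalar inequalities to the densities. For \eqref{eq:own}, put $Z:=A^{1/2}(yA+B+t\I)^{-1}A^{1/2}$. The integrand in \eqref{eq:trace} is then $\Tr Z^\alpha$, and $(\I+yG_t)Z=G_t$.
\end{proof}

\section{States without a classical model}\label{sec:lower}

\subsection{The R\'enyi divergence for $\alpha>1$ and general $f$-divergences}

\begin{theo}\label{theo:lower}
Let $k\geq3$, $d\geq2$, $K\geq1$ and $1\leq c<N_{k,d}$.
\begin{enumerate}
\item[(i)] For each $\alpha>1$ there are $k$ states on $\mathbb C^d$ that have no $(c,K)$-model for $Q_\alpha$.
\item[(ii)] There are $k$ states on $\mathbb C^d$ that have no $(c,K)$-model for $D_f$, for any continuous convex $f$ on $[0,\infty)$ with $f(1)=0$ that is twice differentiable at $1$ with $f''(1)>0$.
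\end{enumerate}
Both statements hold even if \eqref{eq:model} is required only for $q$ with strictly positive entries.
\end{theo}

Taking $K=c$ gives the lower bounds in \eqref{eq:main} and \eqref{eq:main-D}. Throughout, $m:=k-1$. For $x\in[0,\infty)^m$ we set
\begin{align*}
F^\rho_\alpha(x):=Q_\alpha\Big(\rho_k\,\Big\|\,\rho_k+\sum_{j=1}^mx_j\rho_j\Big),
\end{align*}
and we define $F^P_\alpha$ in the same way for measures. The only property of classical models that we use is the following inclusion--exclusion bound.

\begin{lemm}\label{lemm:classical}
For $\alpha>1$, probability measures $P_1,\dots,P_k$ and a finite family of vectors $x^{(n)}\in[0,\infty)^m$,
\begin{align}\label{eq:classical}
\sum_nF^P_\alpha(x^{(n)})\leq1+2^{\alpha-1}\sum_{n\neq n'}F^P_\alpha(x^{(n)}+x^{(n')}).
\end{align}
\end{lemm}
\begin{proof}
Let $\ell_j$ be the density with respect to $P_k$ of the absolutely continuous part of $P_j$. Then
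\begin{align}\label{eq:expectation}
F^P_\alpha(x)=\mathbb E_{P_k}\big[(1+x\cdot\ell)^{1-\alpha}\big].
\end{align}
At a given sample point, let $n'$ minimize $s_n:=x^{(n)}\cdot\ell$. The term $(1+s_{n'})^{1-\alpha}$ is at most $1$. For every other $n$ we have $1+s_n+s_{n'}\leq2(1+s_n)$, so $(1+s_n)^{1-\alpha}\leq2^{\alpha-1}(1+s_n+s_{n'})^{1-\alpha}$. Sum over $n$ and take the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Identify $\mathbb C^d$ with the polynomials of degree less than $d$, with the monomials as an orthonormal basis. Let $\psi:=z^{d-1}$ and $\delta,\epsilon\in(0,1)$. For $1\leq j\leq m$ and $0\leq r<d$, let $w_{j,r}$ be the vector such that $\langle w_{j,r}|\varphi\rangle$ is the $r$-th derivative of $\varphi$ at the point $j\delta$. The states are
\begin{align}\label{eq:states}
\rho_k:=\kb\psi,\qquad\rho_j:=\frac1{Z_j}\sum_{r=0}^{d-1}\epsilon^{2r}\kb{w_{j,r}}\quad(1\leq j\leq m),
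\end{align}
with normalizing constants $Z_j$.

Let $n$ range over the vectors in $\mathbb N_0^m$ with $|n|:=\sum_jn_j=d-1$. There are $\binom{d+m-2}{m-1}=N_{k,d}$ of them. The orthogonal complement $V_n$ of $\{w_{j,r}:r<n_j\}$ consists of the polynomials that vanish to order at least $n_j$ at $j\delta$ for all $j$. It is the line spanned by $\prod_j(z-j\delta)^{n_j}$, and different $n$ give different lines. Let $\Pi_n$ be the projection onto $V_n$ and $\omega_n:=\langle\psi|\Pi_n|\psi\rangle$. All the spanning polynomials tend to $\psi$ as $\delta\to0$, so $\omega_n\to1$. We fix $\delta$ such that
\begin{align}\label{eq:overlap}
\sum_n\omega_n>c.
\end{align}

Choose the weights $x^{(n)}_j:=Z_j\epsilon^{1-2n_j}$, so that
\begin{align*}
B_n:=\sum_{j=1}^mx^{(n)}_j\rho_j=\sum_{j,r}\epsilon^{2(r-n_j)+1}\kb{w_{j,r}}.
\end{align*}
The terms with $r\geq n_j$ are $O(\epsilon)$. The other terms vanish on $V_n$, and their sum is at least a positive constant times $\epsilon^{-1}(\I-\Pi_n)$. For $n\neq n'$, the operator $(\I-\Pi_n)+(\I-\Pi_{n'})$ is positive definite. Hence, for every $t>0$ and as $\epsilon\to0$,
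\begin{align*}
(B_n+t\I)^{-1}\to\Pi_n/t,\qquad(B_n+B_{n'}+t\I)^{-1}\to0.
\end{align*}
We apply \eqref{eq:own} with $A=\rho_k$ and $y=1$. The integrand is $(g/(1+g))^\alpha$ with $g=\langle\psi|(B+t\I)^{-1}|\psi\rangle\leq1/t$, so it is bounded by $(1+t)^{-\alpha}$. Dominated convergence gives
\begin{align}\label{eq:limits}
F^\rho_\alpha(x^{(n)})\to(\alpha-1)\int_0^\infty\Big(\frac{\omega_n}{\omega_n+t}\Big)^\alpha\dd t=\omega_n,
\qquad F^\rho_\alpha(x^{(n)}+x^{(n')})\to0.
\end{align}

By \eqref{eq:homog}, a $(c,K)$-model for $Q_\alpha$ satisfies
\begin{align}\label{eq:F-model}
F^\rho_\alpha(x)/c\leq F^P_\alpha(x)\leq KF^\rho_\alpha(x),\qquad x\in(0,\infty)^m.
\end{align}
With Lemma~\ref{lemm:classical}, this implies
\begin{align*}
\frac1c\sum_nF^\rho_\alpha(x^{(n)})\leq1+2^{\alpha-1}K\sum_{n\neq n'}F^\rho_\alpha(x^{(n)}+x^{(n')}).
\end{align*}
This inequality no longer involves the model. By \eqref{eq:overlap} and \eqref{eq:limits} it fails for small $\epsilon$, which proves (i).

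For (ii), take the states obtained for $\alpha=2$. It suffices to show that a model for $D_f$ satisfies \eqref{eq:F-model} with $\alpha=2$. Let $q$ have positive entries, and put $\sigma:=\rho(q)$ and $\sigma_h:=(1-h)\sigma+h\rho_k$ for $0<h<1$. Since $\{\sigma_h\leq(1+h(\gamma-1))\sigma\}=\{\rho_k\leq\gamma\sigma\}$, Theorem~\ref{theo:known}(a) gives
\begin{align*}
D_f(\sigma_h\|\sigma)=\int f\big(1+h(\gamma-1)\big)\dd\mu_{\rho_k,\sigma}(\gamma)=\frac{f''(1)}2h^2\big(Q_2(\rho_k\|\sigma)-1\big)+o(h^2).
\end{align*}
The same expansion holds for $P_k$ and $P(q)$, whose likelihood ratio is bounded by $1/q_k$. Dividing \eqref{eq:model} by $h^2$ and letting $h\to0$ shows that $Q_2(P_k\|P(q))-1$ lies between $1/c$ and $K$ times $Q_2(\rho_k\|\rho(q))-1$. As $c,K\geq1$, the same comparison holds for $Q_2$ itself.
\end{proof}

\subsection{The R\'enyi divergence for $\alpha<1$}

Below order one, the classical quantity is subadditive in its second argument. Mixing quantum alternatives is known to have effects with no classical analogue; see \cite{MSW} for error exponents. Here two nearby pure states are enough.

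\begin{prop}\label{prop:below}
For $0<\alpha<1$, $k\geq3$ and $d\geq2$, we have $C_\alpha(k,d)=\infty$.
\end{prop}
\begin{proof}
By repeating states and enlarging the space, we may assume $k=3$ and $d=2$. Let $\rho_3=\kb0$, and let $\rho_1,\rho_2$ be the pure states with vectors $\theta|0\rangle\pm\sqrt{1-\theta^2}\,|1\rangle$. Their average commutes with $\rho_3$, so $Q_\alpha(\rho_3\|\frac{\rho_1+\rho_2}2)=\theta^{2-2\alpha}$. Theorem~\ref{theo:known}(c) gives $Q_\alpha(\rho_3\|\rho_j)\leq\theta^2$ for $j=1,2$. For a $(c,K)$-model, subadditivity of $b\mapsto b^{1-\alpha}$ yields
\begin{align*}
\frac{\theta^{2-2\alpha}}c\leq Q_\alpha\Big(P_3\Big\|\frac{P_1+P_2}2\Big)\leq2^{\alpha-1}\big(Q_\alpha(P_3\|P_1)+Q_\alpha(P_3\|P_2)\big)\leq2^\alpha K\theta^2.
\end{align*}
Thus $cK\geq(2\theta^2)^{-\alpha}$, and $\theta>0$ can be arbitrarily small.
\end{proof}

\section{A layer cake representation with several parameters}\label{sec:cake}

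For a single $\sigma\geq0$ and $x\geq0$, the layer cake formula writes $(\I+x\sigma)^{-1}$ as an average of nested spectral projections, and only the weights depend on $x$. The spectral projections of a combination $\sigma(x)=\sum_jx_j\sigma_j$ move with $x$. Nevertheless, a fixed finite family of tests can take their place.

Let $\sigma_1,\dots,\sigma_m\geq0$ act on $\mathbb C^d$. Write $\sigma_j=\sum_{i\in\Omega_j}\kb{w_i}$ with disjoint finite index sets $\Omega_j$. For $S\subseteq\bigcup_j\Omega_j$, let $v(S)$ be the Gram determinant of $(w_i)_{i\in S}$, with $v(\emptyset)=1$. Let $\Pi_S$ be the projection onto the orthogonal complement of these vectors, and let $n(S):=(|S\cap\Omega_j|)_j$. For $n\in\mathbb N_0^m$, define
\begin{align}\label{eq:tests}
v_n:=\sum_{n(S)=n}v(S),\qquad T_n:=\frac1{v_n}\sum_{n(S)=n}v(S)\,\Pi_S,
\end{align}
with $T_n:=0$ if $v_n=0$. Each $T_n$ is a test, and $T_n=0$ for $|n|\geq d$. We write $e_j$ for the unit vectors of $\mathbb N_0^m$ and $x^n:=\prod_jx_j^{n_j}$.

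\begin{theo}\label{theo:cake}
For $x\in[0,\infty)^m$, the numbers $\pi_n(x):=v_nx^n/\det(\I+\sigma(x))$ form a probability distribution, and
\begin{align}
(\I+\sigma(x))^{-1}&=\sum_n\pi_n(x)\,T_n,\label{eq:cake}\\
T_{n+e_j}&\leq T_n\qquad\text{for all }n,j,\label{eq:monotone}\\
\sum_n\pi_n(x)\,\big\|\sigma(x)^{1/2}\,T_n\,\sigma(x)^{1/2}\big\|_\infty&\leq m.\label{eq:scale}
\end{align}
\end{theo}

Equation~\eqref{eq:cake} is the expected projection formula for determinantal point processes (see, e.g., \cite{DKM}), with its terms grouped by $n(S)$. The monotonicity \eqref{eq:monotone} is a negative dependence property in the spirit of \cite{BBL}. Its proof uses the following facts \cite[Proposition 2.1 and Lemma 2.4]{Wagner}, the first of which is due to Borcea and Br\"and\'en. A polynomial is \emph{stable} if it vanishes identically or has no zero with all variables in the open upper half-plane. The polynomial $\det(\I+\sum_iz_iA_i)$ is stable for $A_i\geq0$. Stability is preserved by partial differentiation and by setting a variable to a real value.

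\begin{proof}
Fix a vector $\psi$. Appending $\psi$ to $(w_i)_{i\in S}$ multiplies the Gram determinant by $\langle\psi|\Pi_S|\psi\rangle$. Expanding in principal minors therefore gives
\begin{align}\label{eq:generating}
\Phi(x,z):=\det\big(\I+\sigma(x)+z\kb\psi\big)=\sum_nv_n\big(1+z\langle\psi|T_n|\psi\rangle\big)x^n.
\end{align}
In particular, $v_n$ and $T_n$ do not depend on the chosen decompositions. We also have
$\Phi(x,z)=\det(\I+\sigma(x))\big(1+z\langle\psi|(\I+\sigma(x))^{-1}|\psi\rangle\big)$. Comparing coefficients of $z$ proves the normalization and \eqref{eq:cake}.

For \eqref{eq:monotone} we may assume $v_{n+e_j}>0$, and then $v_n>0$ as well. The polynomial
\begin{align*}
U(s)+zV(s):=(\partial_x^n\Phi)(se_j,z)
\end{align*}
is stable and nonzero. By \eqref{eq:generating}, $U(0)$ and $U'(0)$ are positive, and
\begin{align*}
V(0)=U(0)\langle\psi|T_n|\psi\rangle,\qquad V'(0)=U'(0)\langle\psi|T_{n+e_j}|\psi\rangle.
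\end{align*}
For $s$ near $0$ with $\operatorname{Im}s>0$, we must have $\operatorname{Im}(V(s)/U(s))\leq0$. Otherwise $z=-U(s)/V(s)$ would give a zero in the upper half-plane. Since $V/U$ is analytic near $0$ and real on the real axis,
\begin{align*}
0\geq(V/U)'(0)=\frac{U'(0)}{U(0)}\,\langle\psi|T_{n+e_j}-T_n|\psi\rangle.
\end{align*}

For \eqref{eq:scale}, fix $j$ and a unit vector $\xi$. Complete $\xi$ to an orthonormal basis, and decompose $\sigma_j$ using the images of this basis under $\sigma_j^{1/2}$. Then $w_i=\sigma_j^{1/2}\xi$ for some $i\in\Omega_j$, and
\begin{align*}
v_n\langle w_i|T_n|w_i\rangle=\sum_{n(S)=n,\ i\notin S}v(S\cup\{i\})\leq v_{n+e_j}.
\end{align*}
Thus $v_n\|T_n^{1/2}\sigma_jT_n^{1/2}\|_\infty=v_n\|\sigma_j^{1/2}T_n\sigma_j^{1/2}\|_\infty\leq v_{n+e_j}$. By the triangle inequality,
\begin{align*}
\sum_n\pi_n(x)\big\|T_n^{1/2}\sigma(x)T_n^{1/2}\big\|_\infty\leq\sum_{j=1}^m\sum_n\pi_{n+e_j}(x)\leq m,
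\end{align*}
which is equivalent to \eqref{eq:scale}.
\end{proof}

We partition $\{n:|n|\leq d-1\}$ into \emph{chains} by fixing $(n_2,\dots,n_m)$. Each chain has at most $d$ elements, and its tests are nested by \eqref{eq:monotone}. The number of chains is
\begin{align}\label{eq:chains}
\#\{(n_2,\dots,n_m):n_2+\dots+n_m\leq d-1\}=\binom{d+m-2}{m-1}=N_{m+1,d}.
\end{align}

\section{Classical models for the R\'enyi divergence}\label{sec:renyi}

\subsection{One measurement for all $\alpha>1$}

\begin{theo}\label{theo:measurement}
For any states $\rho_1,\dots,\rho_k$ on $\mathbb C^d$, $k\geq3$, there is a measurement $\cM$ with finitely many outcomes such that $P_i:=\cM(\rho_i)$ satisfy
\begin{align*}
Q_\alpha\big(P(p)\|P(q)\big)\leq Q_\alpha\big(\rho(p)\|\rho(q)\big)\leq(24k^2)^\alpha N_{k,d}\;Q_\alpha\big(P(p)\|P(q)\big)
\end{align*}
for all $\alpha>1$ and all probability vectors $p,q$.
\end{theo}

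The main step treats one fixed first argument $A$. It is important that $A$ may also occur in the second argument without being counted among the $\sigma_j$, since counting it would cost another factor of order $d$.

\begin{prop}\label{prop:row}
For $A,\sigma_1,\dots,\sigma_m\geq0$ on $\mathbb C^d$, there is a measurement $\cM$ with finitely many outcomes such that
\begin{align*}
Q_\alpha\big(A\|yA+\sigma(x)\big)\leq48\,(24m)^{\alpha-1}N_{m+1,d}\;Q_\alpha\big(\cM(A)\|\cM(yA+\sigma(x))\big)
\end{align*}
for all $\alpha>1$, $y\geq0$ and $x\in[0,\infty)^m$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:measurement}]
The first inequality is data processing. Let $\cM_i$ be given by Proposition~\ref{prop:row} for $A=\rho_i$ and the other $m=k-1$ states. The measurement $\cM$ picks $i$ uniformly at random, performs $\cM_i$, and reports $i$ together with the outcome. Then
\begin{align*}
Q_\alpha(\rho_i\|\rho(q))\leq48k\,(24m)^{\alpha-1}N_{k,d}\;Q_\alpha(P_i\|P(q)).
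\end{align*}
By \eqref{eq:first}, passing to mixtures in the first argument costs a factor $k^{\alpha-1}$. Finally, $48k(24km)^{\alpha-1}\leq(24k^2)^\alpha$.
\end{proof}

The proposition rests on two lemmas, which we prove at the end of this subsection. The first turns a chain of tests into rank-one outcomes that capture, up to constants, the spectrum of $A$ under every test in the chain.

\begin{lemm}\label{lemm:flag}
Let $A\geq0$ and $0\leq S_1\leq\dots\leq S_L\leq\I$. There are finite index sets $I_1\subseteq\dots\subseteq I_L$ and vectors $(u_i)_{i\in I_L}$ such that, for every $l$ and every continuous nondecreasing $h$ on $[0,\infty)$ with $h(0)=0$,
\begin{align*}
\sum_{i\in I_l}\kb{u_i}\leq S_l,\qquad\Tr h\big(A^{1/2}S_lA^{1/2}\big)\leq2\sum_{i\in I_l}h\big(4\langle u_i|A|u_i\rangle\big).
\end{align*}
\end{lemm}

The second replaces Jensen's inequality for the truncated power
\begin{align*}
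h_y(s):=\min\{s,1/y\}^\alpha,\qquad h_0(s):=s^\alpha.
\end{align*}

\begin{lemm}\label{lemm:truncated}
Let $\alpha>1$ and $y\geq0$. For finitely many $Y_\nu\geq0$ and $p_\nu\geq0$ with $\sum_\nu p_\nu\leq1$,
\begin{align}\label{eq:jensen}
\Tr h_y\Big(\sum_\nu p_\nu Y_\nu\Big)\leq\sum_\nu\Tr h_y(Y_\nu).
\end{align}
Moreover, for $a>0$ and $b\geq0$,
\begin{align}\label{eq:scalar}
(\alpha-1)\int_b^\infty h_y(a/r)\dd r\leq\min\big\{a^\alpha b^{1-\alpha},\ \alpha\,a\,y^{1-\alpha}\big\}.
\end{align}
\end{lemm}

\begin{proof}[Proof of Proposition~\ref{prop:row}]
Let $N:=N_{m+1,d}$. For each chain $\cC$, apply Lemma~\ref{lemm:flag} to $A$ and the tests $(T_n)_{n\in\cC}$ in increasing order, and call the resulting vectors $u_{\cC,i}$. By \eqref{eq:chains}, the operators $\kb{u_{\cC,i}}/N$ sum to at most $\I$. We complete them to a measurement $\cM$ with one more effect. This construction does not involve $\alpha$, $x$ or $y$.

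Now fix these parameters, and set
\begin{align*}
B:=\sigma(x),\qquad a_{\cC,i}:=\langle u_{\cC,i}|A|u_{\cC,i}\rangle,\qquad b_{\cC,i}:=\langle u_{\cC,i}|B|u_{\cC,i}\rangle,\qquad\lambda_n:=\|B^{1/2}T_nB^{1/2}\|_\infty.
\end{align*}
For $r>0$, let $W_\cC(r):=A^{1/2}T_nA^{1/2}$, where $T_n$ is the largest test in $\cC$ with $\lambda_n\leq r$. Put $W_\cC(r):=0$ if there is no such test. Any vector with $\kb u\leq T_n$ has $\langle u|B|u\rangle\leq\lambda_n$. Lemma~\ref{lemm:flag} therefore gives
\begin{align}\label{eq:chain-bound}
\Tr h_y\Big(\frac{3m}rW_\cC(r)\Big)\leq2\sum_{i:\,b_{\cC,i}\leq r}h_y\Big(\frac{12m\,a_{\cC,i}}r\Big).
\end{align}

Fix $t>0$ and write $\pi_n:=\pi_n(x/t)$. By \eqref{eq:cake} and \eqref{eq:scale}, the operator $G_t$ in \eqref{eq:own} satisfies
\begin{align}\label{eq:G}
G_t=\frac1t\sum_n\pi_nA^{1/2}T_nA^{1/2},\qquad\sum_n\pi_n\lambda_n\leq mt.
\end{align}
Let $s(n)$ be the least integer $s\geq0$ with $\lambda_n\leq2^smt$. Then $2^{s(n)}\leq1+2\lambda_n/(mt)$, so the weights
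\begin{align*}
p_{\cC,s}:=\frac{2^s}3\sum_{n\in\cC,\ s(n)=s}\pi_n
\end{align*}
sum to at most $1$. Replacing each test in \eqref{eq:G} by the largest admissible test in its chain gives
\begin{align*}
G_t\leq\sum_{\cC,s}p_{\cC,s}\,\frac3{2^st}\,W_\cC(2^smt).
\end{align*}
The map $Y\mapsto\Tr h_y(Y)$ is monotone, and $(g/(1+yg))^\alpha\leq h_y(g)$ for $g\geq0$. We apply \eqref{eq:own} and \eqref{eq:jensen}, substitute $r=2^smt$, and use \eqref{eq:chain-bound}:
\begin{align*}
Q_\alpha(A\|yA+B)
&\leq(\alpha-1)\sum_\cC\sum_{s=0}^\infty\int_0^\infty\Tr h_y\Big(\frac3{2^st}W_\cC(2^smt)\Big)\dd t\\
&=\frac2m\,(\alpha-1)\sum_\cC\int_0^\infty\Tr h_y\Big(\frac{3m}rW_\cC(r)\Big)\dd r\\
&\leq\frac4m\sum_{\cC,i}(\alpha-1)\int_{b_{\cC,i}}^\infty h_y\Big(\frac{12m\,a_{\cC,i}}r\Big)\dd r.
\end{align*}
By \eqref{eq:scalar} and $\alpha\leq(12m)^{\alpha-1}$, the summand with parameters $a,b$ is at most $(12m)^\alpha a^\alpha\max\{b,ya\}^{1-\alpha}$. Since $\max\{b,ya\}\geq(ya+b)/2$, we arrive at
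\begin{align*}
Q_\alpha(A\|yA+B)\leq48\,(24m)^{\alpha-1}\sum_{\cC,i}a_{\cC,i}^\alpha\,(ya_{\cC,i}+b_{\cC,i})^{1-\alpha}.
\end{align*}
The last sum is at most $N\,Q_\alpha(\cM(A)\|\cM(yA+B))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:flag}]
Let $X:=A^{1/2}$ and $W_l:=XS_lX$, and let $\#(W>s)$ count the eigenvalues of $W$ above $s$. Choose $\theta_0>0$ such that $2\theta_0$ is smaller than every nonzero eigenvalue of every $W_l$. Put $\Theta:=\{2^j\theta_0:j\geq0\}$.

We select vectors greedily in stages $l=1,\dots,L$, keeping those from earlier stages. Write $a_i:=\|Xu_i\|^2$. During stage $l$, let $R:=S_l-\sum_i\kb{u_i}$, where the sum runs over all vectors selected so far. We add a vector $u$ whenever, for some $\theta\in\Theta$,
\begin{align}\label{eq:greedy}
\kb u\leq R,\qquad\|Xu\|^2=\theta,\qquad Xu\perp Xu_i\ \text{ for all earlier $i$ with }a_i=\theta.
\end{align}
The stage ends when there is no such vector, and $I_l$ is the set of all indices selected by then. We have $R\geq0$ throughout. Each $\theta$ is used at most $d$ times and only values $\theta\leq\|A\|_\infty$ can occur, so the process terminates.

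Consider the end of stage $l$, and fix $\theta\in\Theta$. We claim that $XRX$ has at most $\#\{i\in I_l:a_i=\theta\}$ eigenvalues in $[\theta,\infty)$. Otherwise the corresponding spectral subspace contains a vector $\varphi$ with $\|\varphi\|^2=\theta$ that is orthogonal to all $Xu_i$ with $a_i=\theta$. Then $\kb\varphi\leq XRX$, so $\varphi=XR^{1/2}\xi$ for some $\xi$ with $\|\xi\|\leq1$. The vector $u=R^{1/2}\xi$ satisfies \eqref{eq:greedy}, which is a contradiction.

Now decompose
\begin{align*}
W_l=XRX+\sum_{i\in I_l:\,a_i<\theta}\kb{Xu_i}+\sum_{i\in I_l:\,a_i\geq\theta}\kb{Xu_i}.
\end{align*}
By the orthogonality in \eqref{eq:greedy}, the middle sum has norm at most $\theta/2+\theta/4+\dots\leq\theta$. The min-max principle gives
\begin{align}\label{eq:count}
\#(W_l>2\theta)\leq2\,\#\{i\in I_l:a_i\geq\theta\}.
\end{align}
For $s>0$, let $\theta$ be the least element of $\Theta$ above $s/4$. Either $2\theta\leq s$, or $\theta=\theta_0$ and the left side of \eqref{eq:count} is the rank of $W_l$. In both cases,
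\begin{align*}
\#(W_l>s)\leq2\,\#\{i\in I_l:4a_i>s\}.
\end{align*}
Integrating against $\mathrm dh(s)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:truncated}]
For $y=0$, inequality \eqref{eq:jensen} follows from convexity. For $y>0$, split $Y_\nu=Y'_\nu+Y''_\nu$, where $Y''_\nu$ is the spectral part with eigenvalues above $1/y$. By interlacing, adding a positive operator of rank $r$ increases $\Tr h_y$ by at most $ry^{-\alpha}$. Hence
\begin{align*}
\Tr h_y\Big(\sum_\nu p_\nu Y_\nu\Big)
\leq\Tr\Big(\sum_\nu p_\nu Y'_\nu\Big)^\alpha+y^{-\alpha}\sum_\nu\rank Y''_\nu
\leq\sum_\nu\big(\Tr(Y'_\nu)^\alpha+y^{-\alpha}\rank Y''_\nu\big),
\end{align*}
and the right side equals $\sum_\nu\Tr h_y(Y_\nu)$. The first bound in \eqref{eq:scalar} follows from $h_y(a/r)\leq(a/r)^\alpha$. The second is the exact value of the left side for $b=0$.
\end{proof}

\subsection{The exact constant as $\alpha\downarrow1$}

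Near order one, we can measure the increments along each chain directly. For $|n|\leq d-1$, put $E_n:=T_n-T_{n+e_1}\geq0$. The sum of the $E_n$ over a chain telescopes to a test. Hence the operators $E_n/N_{m+1,d}$ can be completed to a measurement, which we call $\cM^\circ$.

\begin{prop}\label{prop:increments}
For $A,\sigma_1,\dots,\sigma_m\geq0$ on $\mathbb C^d$, $1<\alpha\leq2$, $y\geq0$ and $x\in[0,\infty)^m$, put $a_n:=\Tr[AE_n]$ and $b_n:=\Tr[\sigma(x)E_n]$. Then
\begin{align}\label{eq:increments}
Q_\alpha\big(A\|yA+\sigma(x)\big)\leq\kappa_\alpha\sum_na_n^\alpha(ya_n+b_n)^{1-\alpha},
\qquad\kappa_\alpha:=\alpha^{\alpha+1}\Big(\frac{2d^2}{\alpha-1}\Big)^{\alpha-1}.
\end{align}
In particular, $\cM^\circ$ decreases the left side by a factor of at most $\kappa_\alpha N_{m+1,d}$, and $\kappa_\alpha\to1$ as $\alpha\downarrow1$.
\end{prop}
\begin{proof}
Let $B:=\sigma(x)$ and $\eta:=(\alpha-1)/d$. For $t>0$, write $\pi_n:=\pi_n(x/t)$. By \eqref{eq:cake},
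\begin{align*}
\sum_n\pi_n\big(t+\eta\Tr[BT_n]\big)=t+\eta t\Tr[B(B+t\I)^{-1}]\leq\alpha t.
\end{align*}
Together with \eqref{eq:G}, this gives
\begin{align*}
\Tr G_t\leq\alpha\max_n\frac{\Tr[AT_n]}{t+\eta\Tr[BT_n]}.
\end{align*}
The maximizing test is a sum of at most $d$ increments $E_{n'}$, and each of them has $b_{n'}\leq\Tr[BT_n]$. With $\xi_n:=a_n/(t+\eta b_n)$, it follows that $(\Tr G_t)^\alpha\leq\alpha^\alpha d^{\alpha-1}\sum_n\xi_n^\alpha$. Therefore
\begin{align*}
\Tr h_y(G_t)\leq\min\big\{dy^{-\alpha},(\Tr G_t)^\alpha\big\}\leq\alpha^\alpha d^{\alpha-1}\sum_nh_{\eta y}(\xi_n).
\end{align*}
For the last step, note that if some $\xi_n$ exceeds $1/(\eta y)$, its term alone equals $(\eta y)^{-\alpha}\geq dy^{-\alpha}$. By \eqref{eq:scalar},
\begin{align*}
(\alpha-1)\int_0^\infty h_{\eta y}(\xi_n)\dd t\leq\alpha\,\eta^{1-\alpha}a_n^\alpha\max\{b_n,ya_n\}^{1-\alpha}\leq\alpha\,(2/\eta)^{\alpha-1}a_n^\alpha(ya_n+b_n)^{1-\alpha}.
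\end{align*}
The claim now follows from \eqref{eq:own}.
\end{proof}

\begin{theo}\label{theo:limit}
For $k\geq3$ and $d\geq2$, we have $\lim_{\alpha\downarrow1}C_\alpha(k,d)=N_{k,d}$.
\end{theo}
\begin{proof}
In view of Theorem~\ref{theo:lower}, only the upper bound is needed. Let $\cM_j$ be the measurement $\cM^\circ$ built from the states other than $\rho_j$. To avoid losing a factor $k$, we let the choice of measurement depend on the label of the state. Fix $0<\eta\leq1/k$, put $\eta_{ij}:=\eta$ for $i\neq j$ and $\eta_{ii}:=1-(k-1)\eta$, and define
\begin{align*}
P_i:=\bigoplus_{j=1}^k\eta_{ij}\,\cM_j(\rho_i).
\end{align*}
The $j$-th component of $P(q)$ lies between $\eta\,\cM_j(\rho(q))$ and $\cM_j(\rho(q))$. For $1<\alpha\leq2$, Proposition~\ref{prop:increments} applied to the $i$-th component and data processing applied to all components give
\begin{align*}
\frac{(1-(k-1)\eta)^\alpha}{\kappa_\alpha N_{k,d}}\,Q_\alpha(\rho_i\|\rho(q))\leq Q_\alpha(P_i\|P(q))\leq\eta^{1-\alpha}Q_\alpha(\rho_i\|\rho(q)).
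\end{align*}
By \eqref{eq:first}, mixing the first argument costs $k^{\alpha-1}$ on each side. Hence
\begin{align*}
C_\alpha(k,d)\leq\frac{(k^2/\eta)^{\alpha-1}\,\kappa_\alpha}{(1-(k-1)\eta)^\alpha}\,N_{k,d}.
\end{align*}
Let $\alpha\downarrow1$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Application to quantum models of smaller dimension}

Since the constant in Proposition~\ref{prop:increments} tends to $1$, our states distinguish even consecutive dimensions. We say that states $\tau_1,\dots,\tau_k$ have \emph{block size} $d'$ if they are block diagonal for a common decomposition into finitely many subspaces of dimension at most $d'$. The traces of the blocks may depend on the state.

\begin{coro}\label{coro:blocks}
Let $k\geq3$, $1\leq d'<d$, $K\geq1$ and $1\leq c<N_{k,d}/N_{k,d'}$. Let $\Delta$ be one of the divergences in Theorem~\ref{theo:lower}. Then there are $k$ states on $\mathbb C^d$ for which no states $\tau_1,\dots,\tau_k$ of block size $d'$ satisfy \eqref{eq:model} in place of $P_1,\dots,P_k$.
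\end{coro}
\begin{proof}
The expansion in the proof of Theorem~\ref{theo:lower}(ii) applies to the $\tau_i$ as well. It therefore suffices to rule out $F^\rho_\alpha/c\leq F^\tau_\alpha\leq KF^\rho_\alpha$ on $(0,\infty)^m$ for a given $\alpha>1$. Put $N':=N_{k,d'}$, and choose $1<\beta\leq\min\{\alpha,2\}$ with $c\kappa_\beta N'<N_{k,d}$. Take the states \eqref{eq:states}, with $\delta$ so small that $\sum_n\omega_n>c\kappa_\beta N'$.

Suppose that such $\tau_i$ exist. In each block, form the increments $E_n$ for the corresponding blocks of $\tau_1,\dots,\tau_m$. Taken over all blocks, they sum to at most $N'\I$. Divide them by $N'$, complete them to a measurement, and let $P_i$ be its outcome distribution on $\tau_i$. Adding \eqref{eq:increments} over the blocks gives $F^\tau_\beta\leq\kappa_\beta N'F^P_\beta$.

We also have $F^\tau_\alpha\leq F^\tau_\beta$. Indeed, for $0\leq A\leq C$, Theorem~\ref{theo:known}(a) and \eqref{eq:homog} show that $Q_\alpha(A\|C)$ is the $\alpha$-th moment of a fixed measure on $[0,1]$. Finally, with $\theta:=(\beta-1)/(\alpha-1)$, Jensen's inequality in \eqref{eq:expectation} and data processing give $F^P_\beta\leq(F^P_\alpha)^\theta\leq(F^\tau_\alpha)^\theta$. Altogether,
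\begin{align*}
\frac{F^\rho_\alpha}{c\kappa_\beta N'}\leq F^P_\beta\leq(KF^\rho_\alpha)^\theta.
\end{align*}
Lemma~\ref{lemm:classical} at order $\beta$ now yields
\begin{align*}
\frac1{c\kappa_\beta N'}\sum_nF^\rho_\alpha(x^{(n)})\leq1+2^{\beta-1}\sum_{n\neq n'}\big(KF^\rho_\alpha(x^{(n)}+x^{(n')})\big)^\theta.
\end{align*}
By \eqref{eq:limits}, this fails for small $\epsilon$.
\end{proof}

\section{The relative entropy}\label{sec:entropy}

The relative entropy vanishes when its arguments agree, so a model must also resolve small differences between nearby mixtures. This is not guaranteed by a multiplicative approximation of $Q_\alpha$, and we use a different construction.

\begin{theo}\label{theo:entropy}
Any $k$ states on $\mathbb C^d$ have a $(c,1)$-model for the relative entropy with
\begin{align*}
c=162\,(k+1)^3d^4\binom{d+k}k.
\end{align*}
\end{theo}

For $t>0$, $q\in(0,\infty)^k$ and $x\in\mathbb R^k$, let
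\begin{align*}
H_{t,q}(x):=\Tr\Big[\big((\rho(q)+t\I)^{-1}\rho(x)\big)^2\Big],\qquad J_q(x):=\int_0^\infty H_{t,q}(x)\dd t.
\end{align*}
The form $J_q$ is the Hessian of $q\mapsto\Tr[\rho(q)\log\rho(q)]$, and $J_q(q)=\sum_iq_i$. The next lemma approximates its integrand by a classical expression. It is proved in Appendix~\ref{sec:appendix}.

\begin{lemm}\label{lemm:hessian}
Let $L:=81(k+1)^3d^4\binom{d+k}k$. There is a finite positive measure $\nu$ on the pairs $(a_0,a)\in(0,\infty)\times[0,\infty)^k$ such that, for all $t,q,x$ as above,
\begin{align*}
\frac1LH_{t,q}(x)\leq\int\frac{(a\cdot x)^2}{(a_0t+a\cdot q)^2}\dd\nu\leq H_{t,q}(x).
\end{align*}
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:entropy}]
Discard the points with $a=0$ and put $\mathrm d\mu:=\mathrm d\nu/a_0$. Integrating Lemma~\ref{lemm:hessian} over $t$ gives
\begin{align}\label{eq:fisher}
\frac1LJ_q(x)\leq I_q(x):=\int\frac{(a\cdot x)^2}{a\cdot q}\dd\mu\leq J_q(x).
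\end{align}
Let $\bar a:=\int a\dd\mu$. The choice $x=q$ shows that $\bar a\cdot q\leq\sum_iq_i$ for all positive $q$, so $\bar a_i\leq1$. Define $P_i$ to have density $a_i/2$ with respect to $\mu$, together with an atom of mass $1-\bar a_i/2$ at one extra point.

If $\sum_iq_i=1$ and $\sum_ix_i=0$, the Fisher information of this family is
\begin{align*}
J^P_q(x):=\int\Big(\frac{\mathrm dP(x)}{\mathrm dP(q)}\Big)^2\dd P(q)=\frac12I_q(x)+\frac{(\bar a\cdot x)^2}{4-2\,\bar a\cdot q}.
\end{align*}
By the Cauchy--Schwarz inequality, $(\bar a\cdot x)^2\leq(\bar a\cdot q)I_q(x)\leq I_q(x)$, so the last term is at most $I_q(x)/2$. With \eqref{eq:fisher}, we obtain $J_q(x)/(2L)\leq J^P_q(x)\leq J_q(x)$.

For probability vectors $p,q$ with positive entries, Taylor's formula reads
\begin{align*}
D\big(\rho(p)\|\rho(q)\big)=\int_0^1(1-s)\,J_{q+s(p-q)}(p-q)\dd s,
\end{align*}
and the same identity holds for $P$ and $J^P$. This proves \eqref{eq:model} with $c=2L$ and $K=1$ for such vectors. For general $p,q$, mix both with the uniform vector, with the same weight tending to $0$. By joint convexity and lower semicontinuity, the quantum and the classical relative entropy converge to their values at $(p,q)$.
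\end{proof}

\section{Conclusions}\label{sec:conclusions}

The Riemann--Stieltjes distributions describe two states exactly, but for three states no classical model is accurate up to a dimension-free factor. For $\alpha>1$ and fixed $k$, the optimal distortion has order $d^{k-2}$, and a measurement achieves this order. As $\alpha\downarrow1$, the number of lines in our example and the number of chains in our representation give the same constant.

For the relative entropy, our bounds place $C_D(k,d)$ between the orders $d^{k-2}$ and $d^{k+4}$. Whether the lower bound is the truth remains open, even for three states. It would also be interesting to find the optimal multiplicative distortion for the Holevo information, to which our examples do not apply.

\appendix
\section{Proof of Lemma~\ref{lemm:hessian}}\label{sec:appendix}

The argument combines two standard devices: a basis of maximal volume, as in Auerbach's lemma, and a Feynman parameter for a product of two denominators. Set $\rho_0:=\I$, $z:=(t,q_1,\dots,q_k)$ and $x_0:=0$, so that vectors are now indexed by $0,\dots,k$. Write
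\begin{align*}
S:=\sum_{l=0}^kz_l\rho_l,\qquad Y:=\rho(x),\qquad H:=H_{t,q}(x)=\|S^{-1/2}YS^{-1/2}\|_2^2.
\end{align*}
For nonzero vectors $u,v$ we have
\begin{align}\label{eq:entry}
\Gamma_{u,v}:=\frac{|\langle u|Y|v\rangle|^2}{\langle u|S|u\rangle\langle v|S|v\rangle}\leq\|S^{-1/2}YS^{-1/2}\|_\infty^2\leq H.
\end{align}

\smallskip
\noindent\emph{Step 1: a finite set of pairs.} We find a set $\mathcal U$ of at most $d^2\binom{d+k}k$ pairs $(u,v)$, independent of $z$ and $x$, such that
\begin{align}\label{eq:pairs}
H\leq(k+1)^2d^2\sum_{(u,v)\in\mathcal U}\Gamma_{u,v}.
\end{align}
Write $\rho_l=\sum_{i=1}^d\kb{w_{l,i}}$. For each $n\in\mathbb N_0^{k+1}$ with $|n|=d$, consider the bases that consist of $n_l$ of the vectors $w_{l,i}$ for each $l$. If there is such a basis, fix one whose determinant has maximal modulus. This gives at most $\binom{d+k}k$ bases. Let $\mathcal U$ contain all ordered pairs of vectors from the dual basis of each of them.

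Given $z$, choose a basis of maximal volume among the $(k+1)d$ weighted vectors $\sqrt{z_l}\,w_{l,i}$. The weights multiply the squared volume of every basis of type $n$ by the same number $z^n$. We can therefore take the weighted version of one of the fixed bases. Let $u_1,\dots,u_d$ be its dual basis, and put $\hat S_{ij}:=\langle u_i|S|u_j\rangle$ and $\hat Y_{ij}:=\langle u_i|Y|u_j\rangle$. The basis vectors themselves contribute $\I$ to $\hat S$, so $\hat S\geq\I$. By Cramer's rule and maximality, every weighted vector has coordinates of modulus at most $1$, so $\hat S_{ii}\leq(k+1)d$. Consequently,
\begin{align*}
H=\|\hat S^{-1/2}\hat Y\hat S^{-1/2}\|_2^2\leq\sum_{i,j}|\hat Y_{ij}|^2\leq(k+1)^2d^2\sum_{i,j}\Gamma_{u_i,u_j}.
\end{align*}
Since $\Gamma_{u,v}$ is invariant under rescaling $u$ and $v$, this proves \eqref{eq:pairs}.

\smallskip
\noindent\emph{Step 2: a measure for one pair.} Fix $(u,v)\in\mathcal U$. Put $U_l:=\langle u|\rho_l|u\rangle$ and $V_l:=\langle v|\rho_l|v\rangle$ for $0\leq l\leq k$, and note that $U_0,V_0>0$. Let $\zeta_0:=0$, and let $(\zeta_l)_{l\geq1}$ be the real part of the vector $(\langle u|\rho_l|v\rangle)_{l\geq1}$. For $s>0$, define
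\begin{align*}
g(s):=sU+V/s,\qquad w(s):=\sum_{l:\,U_lV_l>0}\frac{4U_lV_l}{g_l(s)^2}>0,\qquad a^\pm(s):=g(s)\pm\frac\zeta{\sqrt{w(s)}}.
\end{align*}
Because $|\zeta_l|\leq\sqrt{U_lV_l}\leq\frac12\sqrt{w(s)}\,g_l(s)$, we have $\frac12g\leq a^\pm\leq\frac32g$ entrywise. In particular, $a^\pm(s)\in(0,\infty)\times[0,\infty)^k$. The identity
\begin{align}\label{eq:feynman}
\int_0^\infty\frac1{(sb+b'/s)^2}\,\frac{\mathrm ds}s=\frac1{2bb'},\qquad b,b'>0,
\end{align}
shows that $\int_0^\infty w(s)\dd s/s\leq2(k+1)$.

Place the measure $\frac12w(s)\dd s/s$ on each of the two curves $a^\pm(s)$, and let $\Psi$ be the resulting integral of $(a\cdot x)^2/(a\cdot z)^2$. If we replace the denominator by $(g\cdot z)^2$, the cross terms cancel between the two signs. By \eqref{eq:feynman}, the integral then becomes
\begin{align*}
\Psi_0=\int_0^\infty\frac{(g(s)\cdot x)^2}{(g(s)\cdot z)^2}\,w(s)\frac{\mathrm ds}s+\frac{(\zeta\cdot x)^2}{2(U\cdot z)(V\cdot z)},
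\qquad\text{and}\qquad\frac49\Psi_0\leq\Psi\leq4\Psi_0.
\end{align*}
Applying \eqref{eq:entry} to $(u,u)$ and $(v,v)$ gives $|g\cdot x|\leq\sqrt H\,(g\cdot z)$. The first term of $\Psi_0$ therefore lies between $0$ and $2(k+1)H$.

Repeat the construction with the imaginary part in place of the real part, and let $\nu_{u,v}$ be the sum of the two measures. The two second terms add up to $\frac12\Gamma_{u,v}$. Hence
\begin{align*}
\frac29\,\Gamma_{u,v}\leq\int\frac{(a\cdot x)^2}{(a\cdot z)^2}\dd\nu_{u,v}\leq16(k+1)H+2\Gamma_{u,v}\leq18(k+1)H.
\end{align*}

\smallskip
\noindent\emph{Step 3: summation.} Let $\nu$ be the sum of the $\nu_{u,v}$ over $\mathcal U$, divided by $18(k+1)d^2\binom{d+k}k$. The last display gives the upper bound of the lemma. Together with \eqref{eq:pairs}, it gives the lower bound with $L=81(k+1)^3d^4\binom{d+k}k$.\qed

\begin{thebibliography}{99}

\bibitem{LHC} P.-C. Liu, C.~Hirche, and H.-C. Cheng, ``Layer cake representations for quantum divergences,'' arXiv:2507.07065, 2025.

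\bibitem{HT} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Communications in Mathematical Physics}, vol.~405, p.~208, 2024.

\bibitem{Frenkel} P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, p.~1102, 2023.

\bibitem{Gour} G.~Gour, ``A single physical principle determines quantum relative entropy,'' arXiv:2607.01712, 2026.

\bibitem{HMT} F.~Hiai, M.~Mosonyi, and M.~Tomamichel, ``Hockey stick $f$-divergences,'' arXiv:2607.08760, 2026.

\bibitem{Schmitt} L.~Schmitt, ``Relative entropy representations via tracial joint spectral measures,'' arXiv:2609.12547, 2026.

\bibitem{Heinavaara} O.~Hein\"avaara, ``Tracial joint spectral measures,'' \emph{Inventiones Mathematicae}, vol.~239, 2025.

\bibitem{BG} S.~Beigi and A.~Gohari, ``On dimension bounds for auxiliary quantum systems,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~1, 2014.

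\bibitem{Stav} T.~Stav, ``A strict dimension hierarchy for quantum information curves on three letters,'' arXiv:2612.44483, 2026.

\bibitem{Weiner} M.~Weiner, ``Classical, quantum, and general probabilistic state-discrimination profiles,'' arXiv:2609.17920, 2026.

\bibitem{BHT} S.~Beigi, C.~Hirche, and M.~Tomamichel, ``Some properties and applications of the new quantum $f$-divergences,'' arXiv:2501.03799, 2025.

\bibitem{McCarthy} C.~A. McCarthy, ``$c_p$,'' \emph{Israel Journal of Mathematics}, vol.~5, pp.~249--271, 1967.

\bibitem{MSW} M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Transactions on Information Theory}, vol.~68, no.~2, 2022.

\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney, ``Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

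\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{Journal of the American Mathematical Society}, vol.~22, pp.~521--567, 2009.

\bibitem{Wagner} D.~G. Wagner, ``Multivariate stable polynomials: theory and applications,'' \emph{Bulletin of the American Mathematical Society}, vol.~48, pp.~53--84, 2011.

\end{thebibliography}

\end{document}
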